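# A Design-Free Error Bound for Smoothed Censored Quantile Regression with Bounded Weights and Light-Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang et al. (2025) bounded the error of the convolution-smoothed, inverse-probability-weighted estimator in censored linear quantile regression. They assumed sub-exponential covariates, a parametric censoring law and a lower bound on the bandwidth, and they left nonparametric weights open. We prove a bound that needs no condition on the covariate distribution. Suppose that censoring is independent, that the true weights and the errors are bounded, and that the error density is Lipschitz and positive near the quantile. With Kaplan–Meier weights, the truncated mean squared error of the fitted quantile is then at most $C\{(p+t)/n+h^4\}$ with probability $1-e^{-t}$, for every dimension $p$, sample size $n$ and bandwidth $h\ge0$. If the estimated weights are capped at a constant, bounded errors can be replaced by sub-exponential errors or by sub-exponential covariates. The last case recovers the earlier bound without its iterated logarithm. For errors independent of the covariates, an exponential moment is necessary for the estimator to satisfy a design-free bound of this form. The main tool is a logarithm-free comparison of population and sample errors that holds for every distribution on $\mathbb R^p$.

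**Keywords:** censored quantile regression; convolution smoothing; Kaplan–Meier weights; distribution-free bound

**MSC:** 62N01; 62N02; 62J05

## 1. Introduction

Linear quantile regression [1] describes the $\tau$th conditional quantile of a response $y$, given covariates $x\in\mathbb R^p$, by
$$y=x^T\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid x)=\tau. \tag{1}$$
Fernandes et al. [2] smoothed the check loss by convolution, which preserves convexity. He et al. [3] bounded the error of that estimator in growing dimension for sub-exponential covariates. Without smoothing, Pan and Zhou [4] assume sub-Gaussian covariates, and Belloni et al. [5] restrict the largest possible norm of the covariate vector. Heavier tails have been handled by changing the estimator, through median-of-means [6] or covariate filtering [7], under moment conditions. Bounds that hold for every covariate law are known for least squares. Györfi et al. [8] obtained the rate $p\log n/n$ for truncated predictions. Mourtada et al. [9] removed the logarithm in expectation, while their high-probability bound, for another estimator and a more general model, retains one.

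Under right censoring, inverse-probability weighting was used for median regression by Bang and Tsiatis [10] and Zhou [11]. De Backer et al. [12] review the fixed-dimensional alternatives. In growing dimension, He et al. [13] and Huang et al. [14] analyze smoothed sequential estimating equations. They allow censoring to depend on the covariates, but need bounded covariates and linearity over a range of quantile levels.

The closest work is that of Wang et al. [15], who combine weighting and smoothing at a single level. Their Theorem 1 states that, with probability at least $1-2e^{-t}$,
$$\|\hat\beta_h-\beta^*\|_\Sigma\lesssim \upsilon_0\sqrt{\frac{\log\log(1/h)+p+t}{n}}+h^2\quad\text{if}\quad m_3^{1/2}\upsilon_0\sqrt{\frac{p+t}{n}}\lesssim h\lesssim m_3^{-1/2}. \tag{2}$$
Here $\Sigma=\mathbb Exx^T$ and $\|v\|_\Sigma^2=v^T\Sigma v$. The quantities $\upsilon_0$ and $m_3$ are the sub-exponential constant and the largest directional third moment of $\Sigma^{-1/2}x$. The proof uses bounded weights and a correct parametric model for the censoring law. Nonparametric estimation of that law is posed there as an open problem.

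The constants $\upsilon_0$ and $m_3$ grow with $p$ for common designs such as dummy variables and splines, and they are infinite for sufficiently heavy tails. Keeping independent censoring, bounded true weights and a local form of the density condition of [15], we obtain three results.

1. For bounded errors, the Kaplan–Meier weighted estimator has truncated squared error $O\{(p+t)/n+h^4\}$ under every covariate law. With capped weights, the same holds if either the errors or the covariates are sub-exponential (Theorem 1).
2. For every covariate law, the truncated population error of all linear functions is controlled by their sample error, up to $O\{(p+t)/n\}$ (Theorem 2).
3. For errors independent of the covariates, the design-free bound forces an exponential moment of the errors (Theorem 3).

To our knowledge, the design-free bound is new even without censoring or smoothing. Several ingredients are borrowed. The loss $\min(u^2,|u|)$ was used for quantile estimators in [16]. The random-subset step in Lemma A2 is the sampling argument for convex programs and stable compression schemes [17–19]. The martingale structure of the Kaplan–Meier estimator is classical [20]. The main new step combines the sampling argument with Le Cam's two-point inequality in an artificial regression problem. This turns a guarantee for one estimator into a bound over all directions.

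Section 2 states the results, and Section 3 gives examples. Sections 4 and 5 contain the discussion and conclusions. The proofs are in Appendix A.

## 2. Methods

We observe $n$ independent copies of $(x,z,\delta)$, where $z=\min(y,c)$ and $\delta=\mathbb I(y\le c)$. The censoring time $c\in(-\infty,\infty]$ has distribution function $G$. Given an estimator $\hat G$, the true and estimated weights are
$$w_i=\frac{\delta_i}{1-G(z_i)},\qquad \hat w_i=\frac{\delta_i}{1-\hat G(z_i)},$$
both zero when $\delta_i=0$. Let $\rho_\tau(u)=u\{\tau-\mathbb I(u<0)\}$, let $V$ have density $K$, and put $\ell_h(u)=\mathbb E\rho_\tau(u+hV)$ for $h\ge0$. The objective function of [15] is
$$Q_h(\beta)=\frac1n\sum_{i=1}^n\hat w_i\,\ell_h(z_i-x_i^T\beta). \tag{3}$$
We write $\hat\beta_h$ for any vector with $Q_h(\hat\beta_h)\le\inf Q_h+p/n$. Our upper bounds hold for all such vectors simultaneously.

Since $\Sigma$ need not exist, we measure error by
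$$\mathcal R(\beta)=\mathbb E_x\min\{(x^T\beta-x^T\beta^*)^2,1\},$$
where $x$ is a new covariate vector. We also put
$$\varphi(u)=\min(u^2,|u|),\qquad \Delta_G=\frac1n\sum_{i=1}^n\varphi(\hat w_i-w_i).$$
The assumptions are as follows.

**A1.** $K$ is a symmetric probability density with $\kappa_2=\int u^2K(u)\,du<\infty$.

**A2.** Model (1) holds and $y$ has a continuous distribution. On an interval $(-b,b)$, the error has an $L$-Lipschitz conditional density with $f_{\varepsilon|x}(0)\ge\underline f>0$, almost surely.

**A3.** $c$ is independent of $(x,y)$, and $1-G(y)\ge1/C_0$ almost surely.

**A4.** For some $\upsilon>0$ and $C_1\ge C_0$, at least one of the following holds:

- (a) $|\varepsilon|\le\upsilon$ almost surely;
- (b) $\mathbb E(e^{|\varepsilon|/\upsilon}\mid x)\le2$ almost surely, and $\max_i\hat w_i\le C_1$;
- (c) $\Sigma$ is positive definite, $\mathbb Ee^{|v^Tx|/\upsilon}\le2$ whenever $\|v\|_\Sigma=1$, and $\max_i\hat w_i\le C_1$.

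**Remark 1.** Cases (a) and (b) do not restrict the law of $x$. The bound $C_0$ is the one used in the proof of Lemma A2 of [15]. If $y\ge0$ is a lifetime and $c$ is finite, A3 forces $y\le T$ for some $T$, so (a) holds automatically with $\upsilon=T$. In cases (b) and (c), the bound on $\hat w_i$ can be enforced by capping, that is, by using $\min(\hat w_i,C_1)$. Capping cannot increase $\Delta_G$.

**Theorem 1** (Upper bound on the estimation error). *Assume A1–A4. There is a constant $C$, depending only on $\tau,\kappa_2,b,L,\underline f,C_0,\upsilon$ and, in cases (b) and (c), on $C_1$, such that the following hold for all $n,p\ge1$, $h\ge0$ and $t>0$.*

*(i) For Kaplan–Meier weights, capped at $C_1$ in cases (b) and (c),*
$$\mathbb P\left\{\mathcal R(\hat\beta_h)\le C\left(\frac{p+t}{n}+h^4\right)\right\}\ge1-e^{-t}. \tag{4}$$

*(ii) For any estimator $\hat G$ with finite weights and any $\eta\ge0$,*
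$$\mathbb P\left\{\mathcal R(\hat\beta_h)\le C\left(\frac{p+t}{n}+h^4+\eta\right)\right\}\ge1-e^{-t}-\mathbb P(\Delta_G>\eta). \tag{5}$$

A small-ball condition [21] converts this into a bound on the coefficients. If $\mathbb P(|v^Tx|\ge\|v\|_\Sigma/2)\ge\pi_0$ for all $v$, then $\mathcal R(\beta)\ge\pi_0\min(\|\beta-\beta^*\|_\Sigma^2/4,1)$. Whenever the bound in (4) is below $\pi_0$, it therefore gives
$$\|\hat\beta_h-\beta^*\|_\Sigma\le2\sqrt{\frac C{\pi_0}}\left(\sqrt{\frac{p+t}{n}}+h^2\right). \tag{6}$$
By Hölder's inequality one can take $\pi_0=(3/4)^3m_3^{-2}$. Case (c) thus yields the rate in (2) with Kaplan–Meier weights, no iterated logarithm and no lower bound on $h$. In cases (a) and (b), a bounded third moment is enough for (6).

**Remark 2.** Suppose that $|\hat G(z_i)-G(z_i)|\le s\le1/(2C_0)$ at the uncensored observations. Then $\hat w_i\le2C_0$ and $\Delta_G\le4C_0^4s^2$. Hence (5) covers the root-$n$ accurate parametric fit used in [15]. It also shows that a misspecification of size $s$ adds at most $O(s^2)$ to the error bound.

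The following inequality removes the conditions on the covariates.

**Theorem 2** (Population and sample errors). *There is a universal constant $C$ with the following property. Let $x,x_1,\dots,x_n$ be independent with any common law on $\mathbb R^p$, and let $t>0$. With probability at least $1-e^{-t}$,*
$$n\,\mathbb E_x\min\{(x^T\theta)^2,1\}\le C\left\{\sum_{i=1}^n\varphi(x_i^T\theta)+p+t\right\}\quad\text{for all }\theta\in\mathbb R^p. \tag{7}$$

The usual Vapnik–Chervonenkis argument gives (7) with $p\log(en/p)$ in place of $p$. Our last theorem shows that the tail condition in A4(b) is the right one.

**Theorem 3** (Necessity of an exponential moment). *Assume A1, and fix an error law satisfying A2. Let $p=1$, let $\varepsilon$ be independent of $x$, and let there be no censoring. Suppose that for some $h_n\to0$ and some $C$, the minimizers of (3) satisfy (4) for all $n$, all $t>0$ and all two-point laws of $x$. Then $\mathbb Ee^{|\varepsilon|/\upsilon}\le2$ for some $\upsilon>0$.*

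If the conditional quantiles lie inside a known interval within follow-up, a truncation in the spirit of Zhou [11] removes all tail conditions.

**Corollary 1** (Arbitrary error tails). *Assume A1 and A2, with $c$ independent of $(x,y)$. Suppose that $T_0+b\le x^T\beta^*\le T_1-b$ almost surely and that $\mathbb P(c\ge T_1)\ge1/C_0$. In (3), replace $z_i$ by its projection on $[T_0,T_1]$, and replace $\hat w_i$ by*
$$\frac{\mathbb I(\delta_i=1\text{ or }z_i\ge T_1)}{1-\hat G(\min(z_i,T_1)-)},$$
*where $\hat G$ is the Kaplan–Meier estimator. Then (4) holds, with the constant of case (a) for $\upsilon=T_1-T_0$.*

The linear model may also be only approximate.

**Corollary 2** (Approximate linearity). *Assume A1–A3 and A4(a), with an arbitrary conditional quantile function $q(x)$ in place of $x^T\beta^*$, and use Kaplan–Meier weights. Fix $\beta^\circ$ with $|x^T\beta^\circ-q(x)|\le1$ almost surely. With probability at least $1-e^{-t}$,*
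$$\mathbb E_x\min\{(x^T\hat\beta_h-q(x))^2,1\}\le C\left[\mathbb E\{x^T\beta^\circ-q(x)\}^2+\frac{p+t}{n}+h^4\right].$$

## 3. Examples

These examples are analytical. We use Kaplan–Meier weights, assume A1–A3 and A4(a) with fixed constants, and take $h^4\le p/n$.

### 3.1. Factors with Many Levels

Let $x$ be uniform on the $p$ coordinate vectors. Then $\upsilon_0\ge\sqrt p/\log p$ and $m_3=\sqrt p$. The right side of (2) is at least of order $p/(\sqrt n\log p)$, and its bandwidth range is empty unless $n\gtrsim p^3/\log^2p$.

Theorem 1 gives $\mathcal R(\hat\beta_h)^{1/2}=O_P(\sqrt{p/n})$. The same constant applies to unbalanced levels, crossed factors and interactions, including levels that never appear in the sample. For lifetimes in $[0,T]$, the fitted quantile projected on $[0,T]$ has ordinary mean squared error at most $\max(1,T^2)\,\mathcal R(\hat\beta_h)$.

### 3.2. Spline Estimators

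Let the quantile function be Hölder of order $s$ on $[0,1]^k$. Let $x$ consist of $p\asymp n^{k/(2s+k)}$ tensor-product splines of sufficiently high degree on a uniform grid. The uniform approximation error is $O(p^{-s/k})$, so Corollary 2 gives the bound $O(n^{-2s/(2s+k)}+t/n)$. The underlying covariates need not have a density, and the Gram matrix may be singular.

### 3.3. Covariates without Moments

Let $x$ consist of an intercept and independent standard Cauchy variables. Here the bound in A3 holds if a fixed fraction of subjects is never censored. If $s$ is the $\ell_1$ error of the slopes, symmetry and unimodality give
$$\mathcal R(\beta)\ge\frac2\pi\arctan s\ge\frac12\min(s,1).$$
The slopes therefore have $\ell_1$ error $O_P(p/n)$ when $p/n\to0$. Rates faster than root-$n$ under infinite variance are familiar in fixed dimension [22].

## 4. Discussion

A few distant covariate values can dominate an absolute-error fit, as discussed in [23]. Theorems 1 and 3 show when this matters. A dominant point forces the fit to pass near its response. If the errors are light-tailed, the total damage stays of order $p+t$ for every design. If they have no exponential moment, one dominant point can break the exponential deviation bound.

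The results have limits. Theorem 1 keeps the bounded true weights of [15], and Corollary 1 replaces that condition only when all conditional quantiles lie within follow-up. For unbounded errors, the Kaplan–Meier weights in Theorem 1 are capped. The truncation in $\mathcal R$ cannot simply be dropped, because the fit is unconstrained in any direction absent from the sample. We have not optimized the constants, and we do not address the Bahadur representation or the normal approximation studied in [15].

## 5. Conclusions

Under independent censoring, bounded true weights and a local density condition, the error bound of [15] improves in three ways.

1. For bounded errors, or for sub-exponential errors with capped weights, the truncated squared error is $O\{(p+t)/n+h^4\}$ for every covariate law.
2. In these cases, and for sub-exponential covariates with capped weights, the Kaplan–Meier estimator can replace the parametric censoring model at no cost in rate.
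3. The iterated logarithm and the lower bound on the bandwidth are removed.

## Appendix A

Constants $C$ may change from line to line. They are universal in Lemmas A1 and A2 and in Theorem 2. Since $p\ge1$, a failure probability $Ce^{-t}$ can be reduced to $e^{-t}$ by shifting $t$ and enlarging the constants. We write $\underline\tau=\min(\tau,1-\tau)$ and use three standard results.

- **Dudley's inequality** [24, Theorem 8.1.6]. Let $Z$ be a separable centered process with $\|Z(\theta)-Z(\theta')\|_{\psi_2}\le\sigma d(\theta,\theta')$ on a set with covering numbers $N(\cdot)$ and diameter $D$. With probability at least $1-2e^{-s}$, its oscillation is at most $C\sigma\{\int_0^D\sqrt{\log N(r)}\,dr+D\sqrt s\}$.
- **Le Cam's inequality** [25, Lemma 2.3]. For probability measures $P$ and $P'$, $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$. The last integral is called the affinity.
- **Pinelis's inequality** [26, Theorem 3.4]. Let a Hilbert space martingale start at zero, with increments of norm at most $a$ whose conditional second moments sum to at most $v$. Its norm ever exceeds $r$ with probability at most $2\exp\{-r^2/(2v+2ar/3)\}$.

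Four lemmas precede the proofs of the theorems.

**Lemma A1.** *Fix $x_1,\dots,x_n\in\mathbb R^p$ and let $\Phi(\theta)=\sum_i\varphi(x_i^T\theta)$.*

*(i) The function $d(\theta,\theta')=\Phi(\theta-\theta')^{1/2}$ is a pseudometric. For $0<s\le1$, a ball of radius $r$ is covered by at most $(3/s)^{2p}$ balls of radius $sr$.*

*(ii) Let $Z_i$ be independent, centered, continuous processes on $\mathbb R$ with $Z_i(0)=0$ and $\|Z_i(u)-Z_i(u')\|_{\psi_2}^2\le\sigma^2\varphi(u-u')$. For each $\zeta>0$, with probability at least $1-e^{-t}$,*
$$\Big|\sum_iZ_i(x_i^T\theta)\Big|\le\zeta\Phi(\theta)+C\sigma^2(p+t)/\zeta\quad\text{for all }\theta.$$

**Proof of Lemma A1.** The function $\sqrt\varphi$ is increasing and concave in $|u|$, hence subadditive. Minkowski's inequality gives the triangle inequality for $d$.

We may work in the span of the $x_i$, where the centered balls $\mathcal B(r)$ have finite positive volume. Since $\Phi(a\theta)\le a\Phi(\theta)$ for $0\le a\le1$, we have $(s/3)^2\mathcal B(3r/2)\subset\mathcal B(sr/2)$. The points of a maximal $sr$-separated subset of $\mathcal B(r)$ are centers of disjoint translates of $\mathcal B(sr/2)$ inside $\mathcal B(3r/2)$. Comparing volumes proves (i).

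The sum in (ii) has sub-Gaussian increments with respect to $C\sigma d$. Apply Dudley's inequality on $\mathcal B(r_k)$, where $r_k^2=2^kr_0^2$, with $s=t+k+2$. With probability at least $1-e^{-t}$, for all $k\ge0$ the supremum over $\mathcal B(r_k)$ is at most
$$C\sigma r_k\sqrt{p+t+k}\le\zeta r_k^2/4+C'\sigma^2(p+t+k)/\zeta.$$
Choose $r_0^2=4C'\sigma^2/\zeta^2$, so that $C'\sigma^2k/\zeta\le\zeta r_k^2/4$. For a given $\theta$, use the smallest $k$ with $\Phi(\theta)\le r_k^2$. It satisfies $r_k^2\le2\Phi(\theta)+r_0^2$, which proves (ii). □

**Lemma A2.** *Let $x,x_1,\dots,x_m,x_1',\dots,x_m'$ be independent with a common law on $\mathbb R^p$, and let $R\ge p$. With probability at least $1-e^{-R}$, every $\theta$ with $\sum_i\min\{(x_i^T\theta)^2,1\}\le R$ satisfies*
$$m\,\mathbb P_x(|x^T\theta|>4)+\#\{i:|x_i'^T\theta|>4\}\le216R.$$

**Proof of Lemma A2.** Put $\nu(\theta)=m\mathbb P_x(|x^T\theta|>2)+\#\{i:|x_i'^T\theta|>2\}$. The claim is that $\nu(\theta/2)\le216R$.

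*Step 1: an artificial estimator.* Fix $M>0$. Independently of the covariates, draw an anchor $a\sim N(0,M^2I_p)$ and independent labels $l_1,\dots,l_m$. Each label is missing with probability $1/2$, and otherwise has density $g(u)=\frac32(1-|u|)_+^2$. Let $\tilde\theta$ be the Euclidean projection of $a$ on the polyhedron
$$\{\vartheta:|l_i-x_i^T\vartheta|\le1\text{ for all non-missing }l_i\},$$
which contains $0$. For $I\subset\{1,\dots,m\}$, let $\tilde\theta_I$ be the projection that uses only the constraints in $I$.

The vector $a-\tilde\theta$ lies in the cone generated by the outward normals of the active constraints. By Carathéodory's theorem, at most $p$ normals are needed. So there is a set of at most $p$ indices such that $\tilde\theta_I=\tilde\theta$ whenever $I$ contains it.

Choose $I$ uniformly among all subsets. Given everything else, $\tilde\theta_I=\tilde\theta$ with probability at least $2^{-p}$, and then $\tilde\theta_I$ satisfies all constraints outside $I$. On the other hand, condition on $I$, $a$ and the data in $I$. If $m\mathbb P_x(|x^T\tilde\theta_I|>2)>s$, each remaining constraint is violated independently with probability at least $s/(2m)$. For $0<s\le m$, it follows that
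$$\mathbb P\{m\mathbb P_x(|x^T\tilde\theta|>2)>s\}\le2^p\,\mathbb E\Big(1-\frac s{2m}\Big)^{m-|I|}=2^p\Big(1-\frac s{4m}\Big)^m\le2^pe^{-s/4}.$$
For $s>m$ the event is empty. A binomial variable with mean at most $s$ exceeds $2s$ with probability at most $e^{(e-3)s}\le e^{-s/4}$. Since the $x_i'$ are independent of $\tilde\theta$, taking $s=36R$ gives
$$\mathbb P\{\nu(\tilde\theta)>108R\}\le2^{p+1}e^{-9R}. \tag{A.1}$$

*Step 2: two-point comparison.* Condition on all the covariates, and let $\pi$ be the conditional probability of the event in (A.1). Suppose that some $\theta$ with $\|\theta\|_2\le M$ violates the lemma. Let $P_0$ be the law of $(a,l_1,\dots,l_m)$. Let $P_1$ be the law obtained by adding $\theta$ to $a$ and $x_i^T\theta$ to each non-missing $l_i$.

This shift translates $\tilde\theta$ by $\theta$, so $P_1\{\nu(\tilde\theta-\theta)>108R\}=\pi$. Also,
$$216R<\nu(\theta/2)\le\nu(\tilde\theta)+\nu(\tilde\theta-\theta),$$
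so one of the two terms on the right always exceeds $108R$. Hence $2\pi\ge\int\min(dP_0,dP_1)$.

Since $\int\{(\sqrt g)'\}^2=3$, the affinity between $g$ and its shift by $u$ is at least $1-3u^2/2$. Including the missing value, the affinity for one label is at least
$$\max(1/2,\,1-3u^2/4)\ge\exp\{-2\min(u^2,1)\}.$$
The affinity for the anchor is $\exp\{-\|\theta\|_2^2/(8M^2)\}\ge e^{-1/8}$. Le Cam's inequality gives $\pi\ge\frac14e^{-4R-1/4}$.

By (A.1) and Markov's inequality, such a $\theta$ exists with probability at most $2^{p+3}e^{1/4-5R}\le e^{-R}$. Let $M\to\infty$. □

**Lemma A3.** *Assume A3, and let $y$ have a continuous distribution. For Kaplan–Meier weights, $n\Delta_G\le C(1+t)$ with probability at least $1-e^{-t}$, where $C$ depends only on $C_0$.*

**Proof of Lemma A3.** Condition on the responses and relabel so that $y_1<\dots<y_n$. Almost surely no censoring time equals a response. Put $y_0=-\infty$ and
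$$s_k=1-G(y_k),\qquad q_k=s_k/s_{k-1}\ge1/C_0,\qquad r_k=n-k+1,$$
$$N_k^-=\#\{j\ge k:c_j>y_{k-1}\},\qquad N_k=\#\{j\ge k:c_j>y_k\}.$$
Only censorings occur between consecutive responses. Thus $\hat s_k:=1-\hat G(y_k)=\prod_{l\le k}N_l/N_l^-$ as long as the denominators are positive.

Since $N_{k+1}^-=N_k-\delta_k$, we have $\hat w_k=N_k/\hat s_k-N_{k+1}/\hat s_{k+1}$ when $N_{k+1}>0$. If $N_{k+1}=0<N_k$, then $\hat w_k\le N_k/\hat s_k$ and all later weights vanish. Consequently,
$$\sum_{j\ge k}\hat w_j\le N_k/\hat s_k\quad\text{when }N_k>0,\qquad\text{and}\qquad\sum_j\hat w_j\le n. \tag{A.2}$$

Let $r^*=\lceil A(1+t)\rceil$, where $A\ge1$ is chosen below. If $n<r^*$, then $n\Delta_G\le(1+C_0)n$ by (A.2), and we are done. Otherwise put $k^*=n-r^*+1$. Each $N_k$ is binomial with parameters $r_k$ and $s_k\ge1/C_0$. By Chernoff's bound,
$$N_k^-\ge N_k\ge r_k/(2C_0)\quad\text{for all }k\le k^*, \tag{A.3}$$
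except with probability $\sum_{r\ge r^*}e^{-r/(8C_0)}$. This is at most $e^{-t}/2$ for large $A$.

Let $M_k=\hat s_k/s_k$, with $M_0=1$. At step $l$, reveal one at a time the indicators $\mathbb I(c_j>y_l)$ of the $N_l^-$ subjects at risk. Given the past they are independent Bernoulli$(q_l)$ variables, and
$$M_l-M_{l-1}=\frac{M_{l-1}}{N_l^-q_l}\sum_{j\text{ at risk}}\{\mathbb I(c_j>y_l)-q_l\}.$$
Continue through step $k^*$, but stop before any step $l$ at which $M_{l-1}>2$ or $N_l^-<r_l/(2C_0)$. Consider the stopped $\mathbb R^n$-valued martingale
$$\sum_l(M_l-M_{l-1})\mathbf 1_{\{l,\dots,n\}}.$$
Each revealed indicator contributes an increment of norm at most $2\sqrt{r_l}/(N_l^-q_l)\le4C_0^2/\sqrt{r^*}$. The conditional second moments sum to at most
$$\sum_l\frac{4r_l(1-q_l)}{N_l^-q_l}\le8C_0\sum_l(q_l^{-1}-1)\le8C_0\prod_lq_l^{-1}\le8C_0^2.$$
By Pinelis's inequality, with probability at least $1-e^{-t}/2$ the squared norm never exceeds $C_2(1+t)$. Here $C_2$ does not depend on $A$.

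After step $k$, the $j$th coordinate is $M_{\min(j,k)}-1$, so at least $r^*$ coordinates equal $M_k-1$. For $A\ge4C_2$ this gives $|M_k-1|\le1/2$ at every completed step. Together with (A.3), it shows that there is no early stop. Hence
$$\sum_{k\le k^*}(\hat w_k-w_k)^2\le4C_0^2\sum_{k\le k^*}(M_k-1)^2\le C(1+t).$$
Finally, $\hat s_{k^*}\ge1/(2C_0)$, so (A.2) gives $\sum_{k\ge k^*}|\hat w_k-w_k|\le3C_0r^*$. □

For the next lemma and the proof of Theorem 1, write
$$u_i=x_i^T\theta,\qquad\Phi(\theta)=\sum_i\delta_i\varphi(u_i),\qquad D_i(u)=\ell_h(\varepsilon_i-u)-\ell_h(\varepsilon_i),$$
$$\mathcal D(\theta)=n\{Q_h(\beta^*+\theta)-Q_h(\beta^*)\}=\sum_i\hat w_iD_i(u_i).$$
For $B\ge1$, put $\xi_i=|\varepsilon_i|+1$ and $J_i(u)=\{\min(|u|,\xi_i)-B\}_+$.

**Lemma A4.** *Assume A1–A3. There are $\gamma,h_0>0$, not depending on $B$, and a constant $C_B$ such that for $h\le h_0$, with probability at least $1-e^{-t}$,*
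$$\mathcal D(\theta)\ge\gamma\Phi(\theta)-2\sum_i\hat w_iJ_i(u_i)-C_B(p+t+nh^4+n\Delta_G)\quad\text{for all }\theta. \tag{A.4}$$

**Proof of Lemma A4.** *Step 1: the conditional mean.* Shrink $b$ so that $b\le\min\{1,\underline f/(2L)\}$. Write $F$ and $f$ for the conditional distribution function and density of $\varepsilon_i$. Then $\underline f/2\le f\le C$ on $(-b,b)$. For $|u|\le b/2$ and every real $s$,
$$|F(u-s)-F(u)+sf(u)|\le Cs^2.$$
This follows from the Lipschitz condition if $|s|<b/2$, and from boundedness otherwise.

The convex function $\mu_i(u)=\mathbb E\{D_i(u)\mid x_i\}$ has right derivative $\mu_i'(u)=\mathbb EF(u-hV)-\tau$. Since $\mathbb EV=0$,
$$|\mu_i'(u)-\{F(u)-\tau\}|\le Ch^2\qquad(|u|\le b/2). \tag{A.5}$$
By monotonicity, $\operatorname{sign}(u)\mu_i'(u)\ge(\underline f/2)\min(|u|,b/2)-Ch^2$ for all $u$. For small $h_0$, integration gives
$$\mu_i(u)\ge\gamma_1\varphi(u)-Ch^4,\qquad\gamma_1=\underline fb/16. \tag{A.6}$$

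*Step 2: a pointwise lower bound.* Almost everywhere, $D_i'(u)=\mathbb P_V(hV\le u-\varepsilon_i)-\tau\in[-1,1]$. Require also $\kappa_2h_0^2\le\underline\tau/2$. Chebyshev's inequality then gives
$$\operatorname{sign}(u)D_i'(u)\ge\underline\tau/2\qquad(|u|>\xi_i).$$
Let $\bar u$ be the projection of $u$ on $[-B,B]$. Between $\bar u$ and $u$, this derivative bound can fail only on a set of length $J_i(u)$. If $\delta_i=1$, then $\hat w_i\ge1$, and therefore
$$\hat w_iD_i(u)\ge w_iD_i(\bar u)-|\hat w_i-w_i||\bar u|+\frac{\underline\tau}2(|u|-B)_+-2\hat w_iJ_i(u). \tag{A.7}$$
We have $|\bar u|\le B$ and $\bar u^2\le B\varphi(u)$. Treating $|\hat w_i-w_i|\le1$ and $|\hat w_i-w_i|>1$ separately shows that, for $0<\zeta\le1$,
$$|\hat w_i-w_i||\bar u|\le\zeta\varphi(u)+(B/\zeta)\varphi(\hat w_i-w_i). \tag{A.8}$$

*Step 3: concentration.* Condition on all $(x_i,\delta_i)$. The uncensored responses remain independent. Since $\mathbb E(w_i\mid x_i,y_i)=1$,
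$$\mathbb E\{w_iD_i(\bar u)\mid x_i,\delta_i=1\}=\frac{\mu_i(\bar u)}{\mathbb P(\delta_i=1\mid x_i)}\ge\gamma_1\varphi(\bar u)-Ch^4,$$
because the denominator lies in $[1/C_0,1]$. Moreover,
$$|w_iD_i(\bar u)-w_iD_i(\bar u')|^2\le C_0^2\min(|u-u'|,2B)^2\le2BC_0^2\varphi(u-u').$$
Apply Lemma A1(ii) to these processes, centered, over the uncensored indices. Combine it with (A.7), (A.8) and the identity $\varphi(u)=\varphi(\bar u)+(|u|-B)_+$. Taking $\gamma=\frac12\min(\gamma_1,\underline\tau/2)$ and $\zeta=\gamma/2$ proves (A.4). □

**Proof of Theorem 1.** Since $\mathcal R\le1$, we may assume $h\le h_0$. Apply Theorem 2, proved independently below, to the vectors $\delta_ix_i$. As $\mathbb E(\delta\mid x)\ge1/C_0$, with probability at least $1-e^{-t}$,
$$n\mathcal R(\beta^*+\theta)\le C\{\Phi(\theta)+p+t\}\quad\text{for all }\theta. \tag{A.9}$$
It remains to control the terms $J_i$ in (A.4).

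*Cases (a) and (b).* In case (a), take $B=\upsilon+1$, so that every $J_i$ vanishes.

In case (b), condition on all $(x_i,\delta_i)$. Then $\mathbb E(e^{|\varepsilon_i|/\upsilon}\mid x_i,\delta_i=1)\le2C_0$. Also,
$$|J_i(u)-J_i(u')|^2\le\min(|u-u'|,\xi_i)^2\le\xi_i\varphi(u-u').$$
Since $\sqrt{\xi_i}$ is sub-Gaussian, the centered $J_i$ satisfy the hypothesis of Lemma A1(ii) with $\sigma\le C$. As $J_i(u)=0$ for $|u|\le B$, their conditional means are at most $2C_0\upsilon e^{-(B-1)/\upsilon}\varphi(u)$. Choose $B$ large and $\zeta$ small. With probability at least $1-e^{-t}$, for all $\theta$,
$$2\sum_i\hat w_iJ_i(u_i)\le2C_1\sum_i\delta_iJ_i(u_i)\le\frac\gamma2\Phi(\theta)+C(p+t).$$

In both cases, (A.4) and (A.9) now give
$$n\mathcal R(\beta^*+\theta)\le C\{\mathcal D(\theta)_++p+t+nh^4+n\Delta_G\}\quad\text{for all }\theta. \tag{A.10}$$
Since $\mathcal D(\hat\beta_h-\beta^*)\le p$, this proves (5).

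*Case (c).* Take $B=1$, $\Delta=(p+t)/n+h^4+\eta$ and $r=A\sqrt\Delta$. We may assume that $\Delta$ is below a small constant, since otherwise (5) is trivial. On the sphere $\|\theta\|_\Sigma=r$ we have $\mathbb E|x^T\theta|^3\le Cr^3$. Hence
$$\mathbb E(|x^T\theta|-1)_+\le Cr^3,\qquad\mathcal R(\beta^*+\theta)\ge r^2-Cr^3.$$
Let $Z$ be the supremum over this sphere of $|\sum_i\{(|u_i|-1)_+-\mathbb E(|u_i|-1)_+\}|$, and let $\sigma_i$ be independent random signs. Symmetrization, contraction [27, Theorem 4.12] and a $1/2$-net of the unit sphere give
$$\mathbb Ee^{\lambda Z/r}\le\mathbb E\exp\Big(4\lambda\Big\|\sum_i\sigma_i\Sigma^{-1/2}x_i\Big\|_2\Big)\le5^pe^{Cn\lambda^2},\qquad0<\lambda\le\frac1{16\upsilon}.$$
Taking $\lambda=\sqrt{(p+t)/n}/(16\upsilon)$ shows that $Z\le Cnr\sqrt\Delta$ with probability at least $1-e^{-t}$.

Now $\hat w_iJ_i(u)\le C_1(|u|-1)_+$. If $\Delta_G\le\eta$, then (A.4) and (A.9) imply that, on the sphere,
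$$\mathcal D(\theta)\ge\gamma'nr^2-Cn(r^3+r\sqrt\Delta+\Delta),$$
where $\gamma'>0$ and $C$ do not depend on $A$. For $A$ large and then $\Delta$ small, the right side exceeds $n\Delta\ge p$. The convex set $\{\mathcal D\le p\}$ contains $0$ and misses the sphere, so it lies inside it. Thus $\mathcal R(\hat\beta_h)\le\|\hat\beta_h-\beta^*\|_\Sigma^2\le A^2\Delta$, which proves (5).

Finally, (4) follows from (5) and Lemma A3 with $\eta=C(1+t)/n$, because capping does not increase $\Delta_G$. □

**Proof of Theorem 2.** The case $n=1$ is trivial. Otherwise let $m=\lfloor n/2\rfloor$ and $x_i'=x_{m+i}$ for $i\le m$. Fix $R\ge p$, and put
$$\Phi_1(\theta)=\sum_{i\le m}\varphi(x_i^T\theta),\qquad P(\theta,s)=m\mathbb P_x(|x^T\theta|>s),\qquad N(\theta,s)=\#\{i\le m:|x_i'^T\theta|>s\}.$$
Let $s_j=2^{-j}$ for $j\ge0$. By Lemma A1(i), the first half of the sample determines sets $\mathcal N_j$ with $|\mathcal N_j|\le(3/s_j)^{2p}$ and the following property. Each $\theta$ with $\Phi_1(\theta)\le R$ has a point $\theta_j\in\mathcal N_j$ with $\Phi_1(\theta-\theta_j)\le s_j^2R$.

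Since $\min(u^2/s_j^2,1)\le\varphi(u)/s_j^2$, Lemma A2 applies to $(\theta-\theta_j)/s_j$. With probability at least $1-e^{-R}$, for all such $\theta$ and all $j$,
$$P(\theta-\theta_j,4s_j)+N(\theta-\theta_j,4s_j)\le216R. \tag{A.11}$$

A binomial variable $N$ with mean $\mu$ satisfies $\mathbb Ee^{-N}\le e^{-\mu/2}$, and so $\mathbb P(\mu>2N+2r)\le e^{-r}$. Condition on the first half, and take $r=\log|\mathcal N_j|+R+j+1$. A union bound shows that, with probability at least $1-e^{-R}$,
$$P(\vartheta,5s_j)\le2N(\vartheta,5s_j)+C(j+1)R\quad\text{for all }j\text{ and all }\vartheta\in\mathcal N_j.$$
Using (A.11) once before and once after this inequality gives
$$P(\theta,9s_j)\le P(\theta_j,5s_j)+216R\le2N(\theta,s_j)+C(j+1)R. \tag{A.12}$$

For every real $u$,
$$\sum_js_j^2\,\mathbb I(|u|>9s_j)\ge\frac{\min(u^2,1)}{324},\qquad\sum_js_j^2\,\mathbb I(|u|>s_j)\le\frac43\varphi(u).$$
Multiply (A.12) by $s_j^2$ and sum over $j$. The series $\sum_j(j+1)s_j^2$ converges. Hence, with probability at least $1-2e^{-R}$, for all $\theta$,
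$$\sum_{i\le n}\varphi(x_i^T\theta)\le R\quad\Longrightarrow\quad m\,\mathbb E_x\min\{(x^T\theta)^2,1\}\le CR.$$
A union bound over $R=2^k(p+t+2)$, $k\ge0$, proves (7). □

**Proof of Theorem 3.** Put $N=4n/\underline\tau$. Let $x=N$ with probability $1/n$, and $x=1$ otherwise. With probability $(1-1/n)^{n-1}\ge e^{-1}$, exactly one observation has $x=N$. Call its error $\varepsilon_1$.

For large $n$, the derivative bound in Step 2 of Lemma A4 applies. If $N\theta-\varepsilon_1>1$, the same calculation gives $\mathcal D'(\theta)\ge N\underline\tau/2-n>0$. The derivative is likewise negative if $N\theta-\varepsilon_1<-1$. Every minimizer therefore satisfies $|N\hat\theta-\varepsilon_1|\le1$. If $|\varepsilon_1|\ge N+1$, then $|\hat\theta|\ge1$ and $\mathcal R(\beta^*+\hat\theta)=1$.

With $t=n/(2C)$, the bound in (4) is below one for large $n$. Consequently,
$$\mathbb P(|\varepsilon|\ge4n/\underline\tau+1)\le e^{1-n/(2C)}$$
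for all large $n$. This gives the required exponential moment. □

**Proof of Corollary 1.** Put $c'=c$ if $c<T_1$, and $c'=\infty$ otherwise. The pair $(y,c')$ satisfies A3, and its Kaplan–Meier weights are exactly those in the corollary. Lemma A3 therefore applies.

Whenever a weight is positive, the projections of $z_i$ and $y_i$ on $[T_0,T_1]$ agree. The error of the projected response is bounded by $T_1-T_0$, and its conditional distribution function is unchanged on $(-b,b)$. Continuity of the response was used only in Lemma A3. The proof of case (a) thus applies to the projected response. □

**Proof of Corollary 2.** Again assume $h\le h_0$. The model is exactly linear in $(x,q(x))\in\mathbb R^{p+1}$, so (A.10) holds in that space. Put $a_i=x_i^T\beta^\circ-q(x_i)$. Since $Q_h(\hat\beta_h)\le Q_h(\beta^\circ)+p/n$, it suffices to bound $\sum_i\hat w_iD_i(a_i)$. As $|D_i(a_i)|\le|a_i|\le1$,
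$$\sum_i\hat w_iD_i(a_i)\le\sum_i\{w_iD_i(a_i)+a_i^2\}+n\Delta_G.$$
The terms in braces are independent and bounded in absolute value by $(C_0+1)|a_i|$. By (A.5) and $|\mu_i'|\le1$, their means are at most $C(\mathbb Ea_1^2+h^4)$. Bernstein's inequality bounds their sum by $C(n\mathbb Ea_1^2+nh^4+t)$ with probability at least $1-e^{-t}$. Lemma A3 completes the proof. □
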